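# OPTIMAL NUMBERS OF READINGS FOR APPROXIMATE CACHE IDENTIFICATION IN CONTROLLED TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A basic cost of identifying a Transformer's internal state is the number of outputs that must be read. We determine this number for the key–value cache of a fixed pre-normalized decoder, in exact arithmetic and under the internal controls of Anonymous (2026). A reading is one token-pair probability ratio at the end of a controlled continuation with forced tokens. The task is to recover a bounded cache to any prescribed tolerance. We assume continuous o-minimal activations, such as ReLU, GELU or SiLU, and nondegeneracy conditions that hold for almost all weights when heads are narrower than the normalized residual space.

Let $D$ be the cache dimension and $D_{\rm top}$ the part belonging to the last layer. If continuation length is bounded independently of the tolerance, the optimal number of adaptive readings is exactly $D$. If it may grow, the optimum for randomized schemes is exactly $D_{\rm top}$, which is $D/L$ for $L$ equal layers. Deterministic schemes need at most $\lceil\log_2D\rceil$ more. Our construction makes the decoder pack all lower caches into one reading. Our lower bound shows that $k<D_{\rm top}$ readings reach tolerance $\varepsilon$ with worst-case success probability $O(\varepsilon^{D_{\rm top}-k})$, whatever the continuations. The counts do not charge for precision or continuation length.

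## 1 INTRODUCTION

The dimension of a state and the cost of observing it need not agree. Anonymous (2026), called the source below, constructs an exact state for an autoregressive Transformer and identifies it from one token-pair probability ratio under internal interventions. With residual dimension $r$, its family uses $O(rn^3d_c^2)$ passes per head for a cache of $n$ keys of width $d_c$. It also proves that a continuous encoder needs as many coordinates as the state has dimensions. We ask how far the number of readings can be reduced under the same controls, and whether that dimension is the limit.

Existing identification results scale with the full dimension $D$. Sontag (2003) shows that $2D+1$ generic experiments suffice for an analytic family. Cuyt & Lee (2018) recover an exponential sum from as many samples as it has parameters when no projection collisions occur. He & Yu (2026) and Jenkinson Alvarez (2026) prove full-dimension lower bounds for continuous encodings of one attention head. These lower bounds concern a fixed continuous map. They do not cover an observer who chooses experiments adaptively or at random.

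That distinction matters. Krieg et al. (2024) approximate any vector in $\mathbb R^m$ from $\lceil\log_2m\rceil+1$ adaptive continuous measurements, and with high probability from a single random one. Ullrich (2026) proves a deterministic lower bound of $\lceil\log_2(m+1)\rceil$. Continuity alone therefore gives only a logarithmic bound against adaptivity, and no nontrivial bound against randomization. Krieg et al. allow arbitrary continuous functionals and ask about narrower classes. Here every measurement must be computed by a decoder whose weights we cannot choose.

More specifically, we show that the lower layers and the last layer behave differently. Reads from lower caches can be recorded in a last-layer cache, where normalization and averaging approximate any additive function of them. The last layer has no later cache to write into. Its readings therefore belong to one finitely parametrized family, however long the continuation. The upward flow of information is well known (see Mozer et al., 2026). We determine its exact consequence for identification.

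Our central result is Corollary 8. Under Assumptions 1 and 2, randomized identification to arbitrary tolerance takes exactly $D_{\rm top}$ readings when continuation length is unrestricted, and exactly $D$ at every fixed horizon. The lower bound follows from a volume inequality for adaptive measurements drawn from any o-minimal family (Theorem 6). The upper bound follows from a realization theorem for additive measurements (Theorem 4).

## 2 Model, state domain, and readings

### 2.1 A fixed decoder in reduced coordinates

We use the decoder and reduced coordinates of the source's Sections 2–3. There are $L\ge2$ sequential or parallel blocks, also called layers. Each cache group belongs to one block, and the decoder is defined at every token position. We need the following facts from that construction.

The residual is represented by $u\in\mathbb R^r$ and the squared norm $\rho$ of a component that no branch writes. Group $c$ holds $n_c\ge1$ keys $\vartheta_{c,i}\in\mathbb R^{d_c}$ and observable values $\nu_{c,i}\in\mathbb R^{s_c}$, with $s_c\ge1$. Put

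$$Z_c(q)=\sum_i e^{q^{\mathsf T}\vartheta_{c,i}},\qquad N_c(q)=\sum_i e^{q^{\mathsf T}\vartheta_{c,i}}\nu_{c,i}.$$

A head $h$ reading these entries with query $q$ adds $G_hN_c(q)/Z_c(q)$ to $u$. Heads with $G_h=0$ are omitted. The stacked matrices $G_h$ of a group have rank $s_c$.

When the block input is $(u,0)$, the native value appended to group $c$ is

$$C_c\,\frac{u}{\sqrt{\|u\|^2+\kappa_c}}+\text{constant}.\tag{1}$$

The matrix $C_c$ and the constant $\kappa_c>0$ are fixed by the decoder. If the centered terminal readout is nonzero, there is a token pair whose log probability ratio at final residual $(u,0)$ equals, after a known affine change,

$$y=\frac{a^{\mathsf T}u}{\sqrt{\|u\|^2+\kappa_f}},\qquad \|a\|=1,\quad \kappa_f>0.\tag{2}$$

The controls are residual gates, cache-write suppression, query replacement, replacement of the appended entry, translations, and resets. A reset can set $(u,\rho)=(\delta,0)$ for any $\delta$. Closing a head's gate leaves its group's cache write in place. Our constructions use only gates zero and one, and only queries in a fixed closed ball $\mathcal Q_c$ of positive radius about zero. Our lower bounds allow arbitrary real gates and queries.

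**Assumption 1 (Readout and activations).** *The centered terminal readout is nonzero and $r\ge2$. The activations are continuous and definable in one o-minimal expansion of the real exponential field.*

ReLU, SiLU, tanh and GELU satisfy the last condition (Wilkie, 1999). Below, "definable" refers to this structure.

### 2.2 State domain and identification schemes

Fix the current position, the cache lengths, and a bound $R>0$. A state $\xi$ lists all keys and observable values, and ranges over

$$\Omega=[-R,R]^D,\qquad D=\sum_c n_c(d_c+s_c)=D_{\rm top}+D_{\rm low}.$$

Here $D_{\rm top}$ counts the last block and $D_{\rm low}$ counts the others. We take both to be positive. Keys may collide. Error is measured by

$$\operatorname{dist}(\xi,\xi')=\max_c\max_{q\in\mathcal Q_c}\big(|Z_c(q)-Z'_c(q)|+\|N_c(q)-N'_c(q)\|\big).$$

This vanishes exactly when the source's grouped caches agree, meaning the distinct keys, their multiplicities, and their value sums. By compactness, every continuous pseudometric with this zero set gives the same optimal counts.

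The live residual is not part of the target. Our constructions reset it, and our lower bounds hold even when it is known. The source recovers its statistics with $2r$ separate passes.

A *reading* runs a finite controlled continuation with forced tokens on a fresh copy of the state, and returns one token-pair log ratio from the last pass. A *scheme* chooses each continuation from earlier readings and a random seed, then outputs $\hat\xi\in\Omega$. Its rules are Borel measurable. It *succeeds* if $\operatorname{dist}(\hat\xi,\xi)\le\varepsilon$.

Let $k_H$ be the least $k$ with the following property. For all $\varepsilon,\beta>0$, some scheme with $k$ readings, each using at most $H$ passes, succeeds on every state with probability at least $1-\beta$. For $H=\infty$, all finite continuations are allowed. Define $k_H^{\rm det}$ in the same way for deterministic schemes that always succeed.

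## 3 Constructing measurements from the controls

### 3.1 Single-pass measurements

Consider readings from continuations that begin with a reset and use at most $H$ passes. Let $\mathcal M_H$ consist of the continuous functions on $\Omega$ that are uniform limits of affine functions of one such reading. This class is closed under affine changes and uniform limits. All our constructions use the token pair in (2).

**Proposition 3 (Single-pass measurements).** *Under Assumption 1, let $q\in\mathcal Q_c$ and let $\lambda\in\operatorname{row}(G_h)$ for a head $h$ of group $c$. Then $\mathcal M_1$ contains*

$$\frac1{Z_c(q)+1}\qquad\text{and}\qquad\frac{\lambda^{\mathsf T}N_c(q)}{Z_c(q)+1}.$$

*Proof sketch.* A large translation makes (2) asymptotically affine in an isolated head write. Following the source, we insert a zero key. Giving it a large value isolates the denominator. Appendix A.1 takes the two limits. □

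### 3.2 Recording lower caches in the last layer

**Assumption 2 (A recording head).** *Some last-layer head $h_*$, in group $c_*$, satisfies $\operatorname{row}(G_{h_*}C_{c_*})\not\subseteq\operatorname{ran}G_h$ for every head $h$ in an earlier layer.*

This holds for almost all weights if every value width is smaller than the dimension of the normalized residual space. Indeed, the row space is then almost surely nonzero, and a generic proper subspace misses any given nonzero vector.

**Theorem 4 (Additive measurements).** *Under Assumptions 1 and 2, there are smooth real functions $x_1,\dots,x_F$ of the lower caches and a nonzero $\lambda_*\in\operatorname{row}(G_{h_*})$ with two properties. The values $x_i$ determine all grouped lower caches. For all continuous $f_i:\mathbb R\to\mathbb R$, the class $\mathcal M_\infty$ contains*

$$\lambda_*^{\mathsf T}N_{c_*}(0)+\sum_{i=1}^Ff_i(x_i)\qquad\text{and}\qquad\sum_{i=1}^Ff_i(x_i).\tag{3}$$

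*Proof sketch.* In each recording pass, one lower head writes a vector $w$, and the last layer stores the value (1) at a chosen translate $w+\delta$. A final zero query averages the stored values. Every term has the same positive weight, so the usual density of linear spans is not enough. We prove that unweighted sums of translates of the normalization map are dense modulo constants. Appendices A.2–A.3 give the proof. □

## 4 Identification through final probabilities

**Theorem 5 (Upper bounds).** *Under Assumption 1, $k_1^{\rm det}\le D$. Under Assumptions 1 and 2,*

$$k_\infty\le D_{\rm top},\qquad k_\infty^{\rm det}\le D_{\rm top}+\lceil\log_2(D_{\rm low}+1)\rceil.$$

*Under both assumptions, one randomized reading recovers all lower caches to any positive tolerance, with any prescribed success probability below one.*

*Proof sketch.* Power sums recover the keys one coordinate at a time, and a Vandermonde system recovers the values. This takes $D$ measurements.

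For the shorter scheme, place a randomly chosen grid on each $x_i$. Choose the $f_i$ in (3) to be staircases that encode the grid cells as digits. Unless some $x_i$ is close to a grid point, one measurement gives all these digits together with the last-layer quantity $\lambda_*^{\mathsf T}N_{c_*}(0)$. The rest of the last layer takes $D_{\rm top}-1$ measurements. A deterministic scheme first finds a suitable grid by bisection on additive counts. Appendix B gives the details and replaces the limiting measurements by actual readings. □

Additive staircases on shifted grids go back to Kolmogorov (1957). Random grids and bisection among grids are used by Krieg et al. (2024). They also carry one real coordinate beside the digits, an idea they credit to Dolbeault. Their measurements involve distances to multidimensional sets. Ours are additive, which lets Theorem 4 implement them.

## 5 Minimal number of readings

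### 5.1 A volume bound for adaptive measurements

A definable family consists of the functions $f(\theta,\cdot)$ for one definable $f$ with finitely many real parameters $\theta$. The parameters may be unbounded. The *transcript* of a deterministic adaptive procedure is its list of measured values. The procedure *$\varepsilon$-resolves* a set $S$ if any two points of $S$ with the same transcript are within Euclidean distance $\varepsilon$.

**Theorem 6 (Volume of a resolved set).** *Let $\mathcal F$ be a definable family of real functions on a ball $B\subset\mathbb R^m$, and let $k<m$. There is a constant $C$ such that, for $0<\varepsilon\le1$, every Borel set $S\subseteq B$ that is $\varepsilon$-resolved by $k$ adaptive measurements from $\mathcal F$ satisfies*

$$\operatorname{vol}(S)\le C\varepsilon^{m-k}.$$

The rule choosing the next measurement need not be definable or continuous. Measuring $k$ coordinates shows that the exponent cannot be improved in general.

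*Proof sketch.* Induct over the level sets of successive measurements using the coarea formula. The resulting gradient factor has no pointwise bound. Its integral over the levels, however, is bounded through the lengths of definable curves that cross each level once. These lengths are uniformly bounded (Appendix C.1). Such curves are a device from the study of gradient trajectories (Kurdyka, 1998; D'Acunto & Kurdyka, 2006). □

### 5.2 Exact counts

**Theorem 7 (Lower bounds).** *Under Assumption 1, the following hold for every $\varepsilon>0$.*

*(a) There is a distribution on $\Omega$ under which every scheme with $k<D_{\rm top}$ readings, of any lengths, succeeds with probability at most $C\varepsilon^{D_{\rm top}-k}$.*

*(b) There is a distribution on $\Omega$ under which, for each finite $H$, every scheme with $k<D$ readings of at most $H$ passes succeeds with probability at most $C_H\varepsilon^{D-k}$.*

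*The distributions and constants do not depend on the scheme or on $\varepsilon$.*

*Proof sketch.* For (a), fix the lower caches. Every entry appended to the last layer is then a known constant. At the final query, all these entries contribute just one scalar to a head's denominator and one vector to its numerator. Continuations of all lengths therefore lie in one definable family. For (b), the fixed horizon bounds the number of parameters directly. Appendix C.2 applies Theorem 6 to both families. □

**Corollary 8 (Optimal counts).** *Under Assumption 1, $k_H=k_H^{\rm det}=D$ for every finite $H\ge1$. Under Assumptions 1 and 2,*

$$k_\infty=D_{\rm top},$$

$$\max\{D_{\rm top},\lceil\log_2(D+1)\rceil\}\le k_\infty^{\rm det}\le D_{\rm top}+\lceil\log_2(D_{\rm low}+1)\rceil.$$

*Under Assumption 1, exact recovery with positive probability on every state needs at least $D$ readings, even with unrestricted continuations.*

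The logarithmic lower bound is an application of Ullrich (2026). Appendix C.3 gives the deductions.

For scale, take a decoder satisfying both assumptions with the Llama-3.2-1B shape and two cached tokens, as in the source's Table 1. The source's bound for exact recovery is about $2.2\times10^{10}$ passes. For recovery to arbitrary tolerance, the optimum is $32{,}768$ readings at any fixed horizon. With unrestricted continuations it is $2{,}048$ for randomized schemes and at most $2{,}063$ for deterministic ones.

## 6 Scope, Limitations, and Conclusion

Under the stated assumptions, the source's controls permit approximate cache identification with fewer readings than the cache has dimensions. For randomized schemes, the last layer's dimension is the exact limit, and the earlier layers add no readings. Both a positive tolerance and a growing horizon are necessary for this saving.

The construction uses long continuations, large translations, and very precise outputs. We claim no numerical efficiency. Tokens are forced, and probabilities taken from earlier passes count as separate readings. The lower bounds concern freely varying caches and do not address prompt-reachable states alone. For deterministic schemes with unrestricted continuations, an additive logarithmic gap remains.

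## A Proofs of the measurement constructions

### A.1 Linear functionals of a head write

**Lemma 9 (Linear readout).** *Consider a continuation of at most $H$ passes that begins with a reset. Suppose its last pass resets the residual and lets only one head write, with a declared query and with either a declared appended entry or none. If this write is $z(\xi)$, then $p^{\mathsf T}z\in\mathcal M_H$ for every $p\in\mathbb R^r$.*

*Proof.* The write is continuous on $\Omega$ and does not depend on the last reset. Choose that reset to be $(\tau e,0)$, with $\|e\|=1$. The final residual is then $(z+\tau e,0)$. By (2), uniformly on $\Omega$,

$$\tau(y-a^{\mathsf T}e)\longrightarrow\big(a-(a^{\mathsf T}e)e\big)^{\mathsf T}z\qquad(\tau\to\infty).$$

Let $p$ be a unit vector with $a^{\mathsf T}p\ne0$. Since $r\ge2$, there is a unit $e\perp p$ with $a\in\operatorname{span}(p,e)$. The limit is then $(a^{\mathsf T}p)\,p^{\mathsf T}z$. Scaling and taking limits give every $p$. □

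*Proof of Proposition 3.* Append a zero key with value $\tau b$ and isolate head $h$. Writing $\lambda=G_h^{\mathsf T}p$, Lemma 9 gives

$$\frac{\lambda^{\mathsf T}(N_c(q)+\tau b)}{Z_c(q)+1}\in\mathcal M_1.$$

Taking $\tau=0$ gives the second function. For the first, choose $\lambda$ and $b$ with $\lambda^{\mathsf T}b=1$, divide by $\tau$, and let $\tau\to\infty$. □

### A.2 Unweighted sums of normalized translates

Approximation by unweighted sums has a classical precedent in Korevaar (1964), for the Cauchy kernel. We need it for the normalization map.

**Lemma 10 (Density).** *Let $V\ne0$ be a subspace of $\mathbb R^r$, let $\ell\notin V$, and let $\kappa>0$. Put $\psi(z)=\ell^{\mathsf T}z/\sqrt{\|z\|^2+\kappa}$. Every continuous function on a compact set $W\subset V$ is a uniform limit of functions*

$$w\longmapsto\text{constant}+\sum_{i=1}^{T}\psi(w+\delta_i),\qquad\delta_i\in\mathbb R^r.$$

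*Proof.* Let $\mathcal P$ be the space of polynomials on $V$ of degree at most $m$ with zero constant term. By Weierstrass's theorem, it suffices to approximate each $f\in\mathcal P$, for every $m\ge1$.

Put $\psi_\sigma(z)=\ell^{\mathsf T}z/\sqrt{\|z\|^2+\kappa\sigma^2}$. This is smooth in $(z,\sigma)$ for $z\ne0$, and $\psi_0=\partial_\ell\|z\|$. Let $J_{z,\sigma}\in\mathcal P$ be the degree-$m$ Taylor polynomial at zero of $w\mapsto\psi_\sigma(z+w)-\psi_\sigma(z)$ on $V$.

*Step 1: the convex cone generated by the $J_{z,0}$, $z\ne0$, is all of $\mathcal P$.* Otherwise it lies in a closed half-space through zero. Every linear functional on $\mathcal P$ has the form $g\mapsto(P(\partial)g)(0)$ with $P\in\mathcal P$, where the derivatives are along $V$. Some nonzero $P$ would therefore satisfy $P(\partial)\partial_\ell\|z\|\ge0$ for all $z\ne0$.

The degree-$i$ part of $P$ contributes a function homogeneous of degree $-i$. Let $P_j$ be the highest nonzero part. Letting $z\to0$ along rays gives

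$$P_j(\partial)\partial_\ell\|z\|\ge0\qquad(z\ne0).\tag{4}$$

Suppose $j=1$, so $P_1(\partial)=\partial_v$ with $0\ne v\in V$. The angle $\alpha$ between $v$ and $\ell$ lies in $(0,\pi)$. At their unit bisector, the left side of (4) is

$$\|v\|\|\ell\|\big(\cos\alpha-\cos^2(\alpha/2)\big)=-\|v\|\|\ell\|\sin^2(\alpha/2)<0,$$

a contradiction.

Suppose $j\ge2$. The function $g=P_j(\partial)\|z\|$ is homogeneous of negative degree. On every line parallel to $\ell$ that misses zero, it is nondecreasing by (4) and tends to zero at both ends. It vanishes on these lines, and by continuity everywhere off zero. Repeated differentiation gives

$$g(z)=\|z\|^{1-2j}\big(c_jP_j(z_V)+\|z\|^2Q(z)\big),\qquad c_j=\prod_{i=0}^{j-1}(1-2i)\ne0,$$

where $z_V$ is the orthogonal projection onto $V$ and $Q$ is a polynomial. Thus $\|z\|^2$ divides the nonzero polynomial $P_j(z_V)$. That polynomial is independent of a coordinate orthogonal to $V$, whereas a nonzero multiple of $\|z\|^2$ has degree at least two in that coordinate. This contradiction completes Step 1.

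*Step 2: approximation with integer coefficients.* By Step 1, there are finitely many $z_i\ne0$ such that the convex hull of the $J_{z_i,0}$ contains a ball about zero. For all small $\sigma$, the convex hull of the $J_{z_i,\sigma}$ contains a fixed smaller ball. Apply this with $\sigma=1/\tau$ to the polynomial $w\mapsto f(\tau w)$, whose norm is $O(\tau^m)$. We obtain

$$f(w)=\sum_i a_iJ_{z_i,1/\tau}(w/\tau),\qquad0\le a_i=O(\tau^m).$$

Since $\psi(w+\tau z_i)=\psi_{1/\tau}(z_i+w/\tau)$, Taylor's theorem gives, uniformly on $W$,

$$\psi(w+\tau z_i)-\psi(\tau z_i)=J_{z_i,1/\tau}(w/\tau)+O(\tau^{-m-1}).$$

Each of these differences is also $O(1/\tau)$, and their number does not depend on $\tau$. Hence

$$\sum_i\lfloor a_i\rfloor\big(\psi(w+\tau z_i)-\psi(\tau z_i)\big)=f(w)+O(1/\tau).$$

Repeating the translate $\tau z_i$ exactly $\lfloor a_i\rfloor$ times proves the lemma. □

### A.3 Proof of Theorem 4

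*The functions $x_i$.* For each lower group, choose $\gamma>0$ so that the grid $\gamma\{0,\dots,2n_c-1\}^{d_c}$ lies in $\mathcal Q_c$. The values of $(Z_c,N_c)$ on this grid determine the grouped cache. To see this, subtract the sums of two caches. Each coordinate of the difference lists the monomial moments of a signed measure on at most $2n_c$ nodes $(e^{\gamma\vartheta_1},\dots,e^{\gamma\vartheta_{d_c}})$. A polynomial of degree less than $2n_c$ isolates any one node, so vanishing moments force every coefficient to vanish.

Fix $0\ne b_c\in\mathbb R^{s_c}$. For each grid query $q$, put

$$\alpha_0=\frac{N_c(q)}{Z_c(q)},\qquad\alpha_1=\frac{N_c(q)}{Z_c(q)+1},\qquad\alpha_2=\frac{N_c(q)+b_c}{Z_c(q)+2}.$$

Let the $x_i$ be all coordinates of the vectors $w_{h,q,j}=G_h\alpha_j$, over lower heads $h$, their grid queries $q$, and $j\in\{0,1,2\}$. They determine the $\alpha_j$ because each group's stacked matrix has full column rank. Moreover,

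$$Z_c(q)(\alpha_0-\alpha_1)=\alpha_1,\qquad Z_c(q)(\alpha_0-\alpha_2)=2\alpha_2-b_c.$$

If both differences vanished, these equations would give $b_c=0$. Thus $Z_c(q)$ is determined, and so is $N_c(q)=Z_c(q)\alpha_0$.

*The direction $\lambda_*$.* By Assumption 2, for each lower head $h$ the vectors $p$ with $C_{c_*}^{\mathsf T}G_{h_*}^{\mathsf T}p\in\operatorname{ran}G_h$ form a proper subspace. Choose $p$ outside their finite union. Set $\lambda_*=G_{h_*}^{\mathsf T}p$ and $\ell=C_{c_*}^{\mathsf T}\lambda_*$. Both are nonzero. Define $\psi$ as in Lemma 10 with $\kappa=\kappa_{c_*}$.

*The continuation.* Use three stages $j=0,1,2$. Before stage 1, one pass appends the entry $(0,0)$ to each lower group. Before stage 2, one pass appends $(0,b_c)$. These two passes write nothing to the last layer.

A recording pass in stage $j$ resets the residual to $(\delta,0)$. It opens only the gate of a lower head $h$, whose query is replaced by $q$. It suppresses every cache write except the native write to $c_*$. The last block receives $(w_{h,q,j}+\delta,0)$. By (1), the appended value $\nu$ satisfies

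$$\lambda_*^{\mathsf T}\nu=\psi(w_{h,q,j}+\delta)+\text{constant}.$$

After $T$ recording passes in total, use a final pass that isolates $h_*$ with query zero and appends nothing. All attention weights are equal, so the recorded keys and their positional rotations have no effect. The write $z$ satisfies

$$(n_{c_*}+T)\,p^{\mathsf T}z=\lambda_*^{\mathsf T}N_{c_*}(0)+\sum_{\text{recording passes}}\psi(w_{h,q,j}+\delta)+\text{constant},$$

where $N_{c_*}$ refers to the original cache. This function lies in $\mathcal M_\infty$ by Lemma 9.

Each $w_{h,q,j}$ ranges over a compact subset of $\operatorname{ran}G_h$, and $\ell\notin\operatorname{ran}G_h$. Applying Lemma 10 separately to each of these finitely many vectors gives the first function in (3). For the second, replace every $f_i$ by $Kf_i$, divide by $K$, and let $K\to\infty$. □

## B Proof of the upper bounds

### B.1 Replacing limits by readings

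**Lemma 11 (Replacement).** *Let $Y\subseteq\Omega$ be compact and let $\mathsf d$ be a continuous pseudometric. Suppose that under $k$ adaptive measurements from $\mathcal M_H$, states of $Y$ with equal transcripts are at distance less than $\varepsilon$. Then a finite decision tree with $k$ actual readings, each of at most $H$ passes, has error less than $\varepsilon$ on a neighborhood of $Y$ in $\Omega$.*

*Proof.* We may assume $Y$ is nonempty. Induct on $k$. For $k=0$, output any point of $Y$.

Let $f$ be the first measurement. For each $t\in f(Y)$, induction gives a tree with $k-1$ readings that works on an open set $O_t\supseteq Y\cap f^{-1}(t)$. By compactness, some open interval $I_t\ni t$ satisfies $Y\cap f^{-1}(\overline{I_t})\subseteq O_t$. Keep finitely many of these intervals covering $f(Y)$. Choose $\gamma>0$ so that, for each $\xi\in Y$, one of them contains $[f(\xi)-2\gamma,f(\xi)+2\gamma]$.

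One reading provides $\tilde f$ with $|\tilde f-f|<\gamma$ on $\Omega$. Select the first kept interval containing $[\tilde f-\gamma,\tilde f+\gamma]$ and run its tree. If there is none, output an arbitrary state. A selected interval always contains $f(\xi)$. The procedure therefore works on

$$\{\xi:[f(\xi)-2\gamma,f(\xi)+2\gamma]\subset I_t\text{ for some kept }t\}\setminus\bigcup_{t\text{ kept}}\big(f^{-1}(\overline{I_t})\setminus O_t\big).$$

This set is open and contains $Y$. □

### B.2 One cache

The next lemma is a sequential form of Prony's method that allows collisions.

**Lemma 12 (One cache).** *The grouped cache $c$ is determined by $n_c(d_c+s_c)$ adaptive measurements from $\mathcal M_1$. One fewer suffices if $\lambda_1^{\mathsf T}N_c(0)$ is already known, where $0\ne\lambda_1\in\operatorname{row}(G_h)$ for a head $h$ of the group.*

*Proof.* Write $n=n_c$. Suppose we know the multiset of keys truncated to their first $i$ coordinates, which is trivial for $i=0$. Choose $v\in\mathbb R^i$ whose inner products with distinct truncations differ by more than $2R$. Put $q=\gamma(v,1,0,\dots,0)$, with $\gamma>0$ small enough that $nq\in\mathcal Q_c$.

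By Proposition 3, $n$ measurements give $Z_c(q),\dots,Z_c(nq)$. These are the first $n$ power sums of the $n$ positive numbers $e^{q^{\mathsf T}\vartheta_j}$. Newton's identities determine their multiset, and hence the multiset of numbers

$$v^{\mathsf T}(\vartheta_{j,1},\dots,\vartheta_{j,i})+\vartheta_{j,i+1}.$$

Each is within $R$ of the inner product of exactly one distinct truncation. This determines the multiset of truncations to $i+1$ coordinates. After $nd_c$ measurements, all keys and multiplicities are known.

Choose a small $q$ that separates the distinct keys. Choose a basis $\lambda_1,\dots,\lambda_{s_c}$ from the union of the heads' row spaces, starting with the given vector if there is one. The denominators are now known, so $ns_c$ measurements give $\lambda_l^{\mathsf T}N_c(mq)$ for all $l$ and $0\le m<n$. A Vandermonde system determines the value sums. The measurement with $l=1$ and $m=0$ can be omitted when its value is known. □

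### B.3 Proof of Theorem 5

Applying Lemma 12 to every group, followed by Lemma 11, gives $k_1^{\rm det}\le D$. Now suppose Assumption 2 also holds.

*A family of grids.* The $x_i$ determine the grouped lower caches. By compactness there is $\Delta>0$ such that $\max_i|x_i(\xi)-x_i(\xi')|\le\Delta$ forces the lower caches to be at distance less than $\varepsilon$.

Fix an integer $B>D_{\rm low}$. For $i\le F$ and $b\le B$, choose an offset $t_{i,b}$. Let $e_{i,b}(\xi)$ be the distance from $x_i(\xi)$ to $t_{i,b}+\Delta\mathbb Z$.

For almost all offsets, no state has $e_{i,b}=0$ for $D_{\rm low}+1$ different pairs $(i,b)$. Indeed, for fixed pairs, the offending offsets lie in countably many translates of a smooth image of a $D_{\rm low}$-dimensional cube in $\mathbb R^{D_{\rm low}+1}$. This is a null set.

Fix such offsets. The $(D_{\rm low}+1)$-st smallest $e_{i,b}$ is continuous and positive on $\Omega$. Hence, for some $0<\gamma<\Delta/4$,

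$$\#\{(i,b):e_{i,b}(\xi)<2\gamma\}\le D_{\rm low}\qquad\text{for all }\xi\in\Omega.\tag{5}$$

Define the compact sets $Y_b=\{\xi:e_{i,b}(\xi)\ge\gamma\text{ for all }i\}$.

*Identification on $Y_b$.* The function $x\mapsto\lfloor(x-t_{i,b})/\Delta\rfloor$, restricted to points at distance at least $\gamma$ from its grid, has a continuous extension $\phi_{i,b}$ to $\mathbb R$. Choose a positive integer $K$ bounding every $|\phi_{i,b}(x_i)|$ and $|\lambda_*^{\mathsf T}N_{c_*}(0)|$ on $\Omega$. By Theorem 4, the class $\mathcal M_\infty$ contains

$$g_b=\lambda_*^{\mathsf T}N_{c_*}(0)+\sum_{i=1}^F(2K+1)^i\phi_{i,b}(x_i).$$

On $Y_b$, the sum is a multiple of $2K+1$ whose balanced digits are the cell indices. The first term lies in $[-K,K]$. Thus $g_b$ determines both that term and every cell index.

By Lemma 12, a further $D_{\rm top}-1$ measurements determine all grouped last-layer caches. States of $Y_b$ with equal transcripts are therefore at distance less than $\varepsilon$. Lemma 11 gives a scheme with $D_{\rm top}$ readings that succeeds throughout $Y_b$.

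*Randomized schemes.* By (5), each state lies in all but at most $D_{\rm low}$ of the sets $Y_b$. Take $B\ge D_{\rm low}/\beta$ and choose $b$ uniformly. This proves $k_\infty\le D_{\rm top}$. Using only $g_b$, and applying Lemma 11 to the distance between lower caches, proves the one-reading statement.

*Deterministic schemes.* Take $B=D_{\rm low}+1$. Let $\theta:[0,\infty)\to[0,1]$ be continuous, equal to one on $[0,\gamma]$ and zero on $[2\gamma,\infty)$. Put $\chi_b=\sum_i\theta(e_{i,b})$. For every index set $J$, Theorem 4 gives $\sum_{b\in J}\chi_b\in\mathcal M_\infty$.

Maintain a set $J$ with $\sum_{b\in J}\chi_b(\xi)<|J|$. By (5), the full index set qualifies. Split $J$ as evenly as possible and measure the sum over one part. Keep that part if it satisfies the inequality. Otherwise the other part does, and we keep it.

After at most $\lceil\log_2B\rceil$ measurements, we have an index $b$ with $\chi_b(\xi)<1$, so $\xi\in Y_b$. Continue with the $D_{\rm top}$ measurements above, and apply Lemma 11 with $Y=\Omega$. □

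## C Proof of the lower bounds

### C.1 The volume inequality

Write $\operatorname{vol}_j$ for $j$-dimensional Hausdorff measure. We use three standard facts. The first two are in van den Dries (1998, Chapters 3, 6 and 7). The third follows from uniform finiteness and the Cauchy–Crofton formula (see Yomdin & Comte, 2004).

1. Given definable families of sets and of functions, each set splits into boundedly many connected $C^1$ cells on which the chosen function is $C^1$. The cells belong to a definable family.
2. A definable family of nonempty sets has a definable choice function. A definable function of one variable is $C^1$ outside a finite set.
3. For a definable family of sets of dimension at most $j$, there is $C$ such that each member meets each ball of radius $t$ in $j$-volume at most $Ct^j$.

Theorem 6 is the case $\mathcal A=\{B\}$ and $j=m$ of the next lemma.

**Lemma 13 (Resolved subsets of definable sets).** *Let $\mathcal F$ and $B$ be as in Theorem 6. Let $\mathcal A$ be a definable family of subsets of $B$ of dimension at most $j$, and let $0\le k\le j$. There is $C$ with the following property. If $0<\varepsilon\le1$ and a Borel subset $S$ of some $A\in\mathcal A$ is $\varepsilon$-resolved by $k$ adaptive measurements from $\mathcal F$, then $\operatorname{vol}_j(S)\le C\varepsilon^{j-k}$.*

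*Proof.* Induct on $k$, simultaneously for all $j$ and $\mathcal A$. Constants below depend only on the families, the ball, $j$ and $k$. For $k=0$, the set $S$ has diameter at most $\varepsilon$, and Fact 3 applies.

Let $f$ be the first measurement. Split $A$ by Fact 1. Cells of dimension below $j$ have zero $j$-volume, so it suffices to treat one $j$-dimensional cell $M$. Gradients are taken along $M$.

*Critical points.* By Fact 1, the set $\{\nabla f=0\}$ splits into boundedly many connected $C^1$ cells from a definable family. On each, $f$ is constant, so the remaining $k-1$ measurements resolve its intersection with $S$. By induction, these intersections have total $j$-volume $O(\varepsilon^{j-k+1})$.

*Regular points.* Let $M'=\{x\in M:\nabla f(x)\ne0\}$. For $t\in f(M')$, put

$$M_t=M'\cap f^{-1}(t),\qquad\mu(t)=\inf_{x\in M_t}\|\nabla f(x)\|.$$

As $A$, $f$, $M$ and $t$ vary, the sets $M_t$ lie in one definable family of dimension at most $j-1$. The remaining $k-1$ measurements resolve $S\cap M_t$. Induction gives $\operatorname{vol}_{j-1}(S\cap M_t)\le C_1\varepsilon^{j-k}$ for every $t$, however those measurements depend on $t$. The coarea formula yields

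$$\operatorname{vol}_j(S\cap M')=\int_{f(M')}\int_{S\cap M_t}\frac{d\operatorname{vol}_{j-1}}{\|\nabla f\|}\,dt\le C_1\varepsilon^{j-k}\int_{f(M')}\frac{dt}{\mu(t)}.\tag{6}$$

It remains to bound the last integral uniformly. For $\sigma>0$, use Fact 2 to choose $\Gamma(t)\in M_t$ with $\|\nabla f(\Gamma(t))\|<\mu(t)+\sigma$. Make this choice definable in all parameters, including $\sigma$.

The identity $f(\Gamma(t))=t$ shows that $\Gamma$ is injective. Differentiating it outside a finite set gives $1\le\|\nabla f(\Gamma(t))\|\,\|\Gamma'(t)\|$. Therefore

$$\int_{f(M')}\frac{dt}{\mu(t)+\sigma}\le\int_{f(M')}\|\Gamma'(t)\|\,dt=\operatorname{vol}_1(\operatorname{im}\Gamma)\le C_2.$$

The last step is Fact 3, since these images form a definable family of subsets of $B$ of dimension at most one. In particular, $C_2$ does not depend on $\sigma$. Let $\sigma\downarrow0$, use monotone convergence, and substitute into (6). □

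### C.2 Proof of Theorem 7

*Local coordinates.* Choose an interior state $\xi_0$ whose keys are distinct within each group. The differential at $\xi_0$ of $\xi\mapsto(Z_c,N_c)_c$ is injective. Indeed, exponentials with distinct exponents are linearly independent over the polynomials. Hence

$$\dot Z_c(q)=\sum_i(q^{\mathsf T}\dot\vartheta_{c,i})e^{q^{\mathsf T}\vartheta_{c,i}}\equiv0$$

forces every $\dot\vartheta_{c,i}=0$. Then $\dot N_c\equiv0$ forces every $\dot\nu_{c,i}=0$. Finitely many evaluations therefore give smooth local coordinates. On a small ball $B_0\subset\Omega$ about $\xi_0$, there is $c_0>0$ with

$$\operatorname{dist}(\xi,\xi')\ge c_0\|\xi-\xi'\|.\tag{7}$$

Fix the live residual for the rest of the proof.

*The family for (a).* Fix the lower caches at their values in $\xi_0$. Let $B$ be the resulting $D_{\rm top}$-dimensional slice of $B_0$, and consider any continuation.

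The last block's output reaches only the terminal readout. The next token is forced, and its residual starts from an embedding. By induction over passes, the lower caches and every input to the last block are independent of $\xi\in B$. The same is then true of all last-layer queries and appended entries, whether native or replaced.

In the final pass, the last-layer heads therefore contribute

$$\sum_h g_hG_h\frac{N_{c(h)}(q_h)+b_h}{Z_{c(h)}(q_h)+a_h}.\tag{8}$$

Here $Z$ and $N$ refer to the original cache, and $g_h$ is the gate. The scalar $a_h\ge0$ and vector $b_h$ collect all appended entries. None of $g_h,q_h,a_h,b_h$ depends on $\xi$.

The rest of the pass consists of gated biases, one feed-forward branch, finitely many sites for resets or translations, and the terminal readout. Treat the block input, the parameters in (8), and these remaining controls as free real parameters. Their number does not depend on the continuation length. There are finitely many discrete choices, including the token pair, and all operations are definable. Thus all readings, restricted to $B$, belong to one definable family.

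*The family for (b).* Take $B=B_0$. Continuations of at most $H$ passes have finitely many token sequences and control patterns, and boundedly many real parameters. Their readings again belong to one definable family, now depending on $H$.

*Success probability.* In either case, draw $\xi$ uniformly from $B$ and put $m=\dim B$. Fix the seed, and let $S\subseteq B$ be the Borel set of successful states. Two points of $S$ with the same transcript receive the same estimate. By (7), they are within Euclidean distance $2\varepsilon/c_0$.

For $\varepsilon\le c_0/2$, Theorem 6 gives $\operatorname{vol}(S)/\operatorname{vol}(B)\le C\varepsilon^{m-k}$, uniformly in the seed. Enlarging $C$ covers larger $\varepsilon$. Averaging over seeds completes the proof. □

### C.3 Proof of Corollary 8

A scheme that succeeds with probability at least $1/2$ on every state does so under every distribution. Letting $\varepsilon\downarrow0$ in Theorem 7 gives $k_\infty\ge D_{\rm top}$, and $k_H\ge D$ for finite $H$. These bounds also apply to deterministic schemes. Theorem 5 supplies the upper bounds.

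Ullrich (2026) proves that, if $2^k\le D$, any $k$ adaptively chosen continuous functionals agree at two antipodal points of any sphere in $\mathbb R^D$. Apply this to $\partial B_0$. By (7), the error of a deterministic scheme is then bounded below by a fixed positive number. Hence $k_\infty^{\rm det}\ge\lceil\log_2(D+1)\rceil$.

Finally, consider exact recovery with $k<D$ readings, and fix the seed. Let $S_H\subseteq B_0$ contain the states that are recovered exactly on runs using only continuations of at most $H$ passes. Replacing every longer continuation by a fixed single pass leaves these runs unchanged. Theorem 7(b), applied for every $\varepsilon>0$, shows that $S_H$ is null. So is $\bigcup_HS_H$. Averaging over seeds shows that the success probability is zero for almost every state in $B_0$. □
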